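# SCOSS: Self-Consistent Sample Selection for Ill-Conditioned Convex Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample selection replaces a training set by a short list of its samples, with repetitions allowed and counted, and trains on this list without weights. We study nonnegative, $G$-Lipschitz, $\mu$-strongly convex losses on a compact convex subset of $\mathbb R^d$, each at most $\sigma$ at the optimum. Existing guarantees need a list whose length is polynomial in the condition number $\kappa=G^2/(\mu\sigma)$. We prove that some list of length $\delta^{-2}\exp(O(\sqrt{\lambda\log(d\lambda)}))$, where $\lambda=\log(8d\kappa/\delta)$, always has excess training loss at most $\delta\sigma$. We also prove a lower bound: for fixed $\delta$ and $\log\kappa\le d\le\kappa$, the optimal length is $\exp(\Theta(\sqrt{\log\kappa\,\log d}))$. The main tool is a fixed point theorem for convex Lipschitz losses. For every selection criterion, however discontinuous, some short list contains all the samples that the criterion requests at a near-exact minimizer of that same list. The upper bounds are existence results and do not give a polynomial-time algorithm.

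## 1 Introduction

We consider the empirical risk minimization problem
$$\min_{w\in\Omega}F(w):=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$
with minimizer $w^*$ and optimal value $F^*$. Sample selection solves the same problem on a list of only $m$ samples. The learner is unchanged, so the entries carry no weights. A sample may be listed several times, and every copy counts towards $m$, as in an epoch of stochastic gradient descent. This is the unweighted selection model of Hanneke et al. (2025a,b).

We ask how short the list can be if its minimizer must be accurate on the full training set. Suppose that the losses are nonnegative, $G$-Lipschitz and $\mu$-strongly convex, and that $f_i(w^*)\le\sigma$ for all $i$. The condition number $\kappa=G^2/(\mu\sigma)$ is large when a sample which fits well at $w^*$ can have a huge loss nearby. This is when discarding a sample is dangerous. Earlier work falls into three categories.

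The first category gives real weights to the selected samples. It includes coresets (Feldman and Langberg, 2011) and gradient matching (Mirzasoleiman et al., 2020). With real weights, conditioning does not matter: by Carathéodory's theorem, $d+1$ samples recover $w^*$ exactly for strictly convex losses (Hanneke et al., 2025a). Zhang (2026) gives exact risk ratios for weighted linear regression.

The second category uses unweighted lists which approximate the full objective. A uniformly random list has expected excess loss $O(\kappa\sigma/m)$ (Shalev-Shwartz et al., 2009). Rounding the Carathéodory weights to multiples of $1/m$ gives $O(d\kappa\sigma/m)$. For least squares, Borodow (2026) studies the leading constants as the list grows and the other parameters stay fixed.

The third category selects by a criterion evaluated at the current model. Examples are the largest losses (Shrivastava et al., 2016) and the largest estimated local Lipschitz constants, as in ADASS (Zhao, Gao and Li, 2019). Such criteria target the dangerous samples directly. However, training on the selected samples moves the model, and the criterion then requests other samples. Zhao, Gao and Li give an example in which loss based selection cycles forever. Their convergence theorems assume that the discarded samples remain insignificant after training.

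Thus the general guarantees for unweighted lists that we know of either are polynomial in $\kappa$ or assume that selection and training agree. In this paper, we determine how long a list must be for such agreement to be possible. We then use this in a construction called <u>s</u>elf-<u>co</u>nsistent <u>s</u>ample <u>s</u>election (SCOSS). Our contributions are the following:

- For convex Lipschitz losses, every criterion has an $\varepsilon$-self-consistent list. For criteria that request one sample, and $\log(1/\varepsilon)\le d\le1/\varepsilon$, the worst-case length is $\exp(\Theta(\sqrt{\log(1/\varepsilon)\log d}))$ (Theorems 2 and 3).
- Under the assumptions above, for fixed $d$ and $\delta$, a list of length $\kappa^{o(1)}$ has excess loss at most $\delta\sigma$, whatever $n$ is (Theorem 4).
- The length cannot be polylogarithmic in $\kappa$, even for $d=3$. For fixed $\delta$ and $\log\kappa\le d\le\kappa$, our bounds match up to the constant in the exponent (Theorem 5 and Corollary 1).
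- Without a useful bound $\sigma$, some list of length at most $m\le n$ still has loss at most $(1+\delta)(n/m)F^*$, once $m$ exceeds a threshold of the same form. The factor $n/m$ is asymptotically optimal (Theorems 1 and 4).

## 2 Preliminary

We use the following notation:

- $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_B$ is the indicator vector of $B\subseteq[n]$;
- $\Omega\subset\mathbb R^d$ is nonempty, compact and convex;
- for functions $\phi_1,\dots,\phi_n$ and $v\in\mathbb R^n$, we write $\phi_v=\sum_iv_i\phi_i$ and $\phi_B=\sum_{i\in B}\phi_i$;
- inequalities between vectors are coordinatewise;
- $w$ is an $\varepsilon$-minimizer of $\phi$ if $\phi(w)\le\min_\Omega\phi+\varepsilon$;
- $C$ and $c$ are positive absolute constants which may change between statements, and
$$Q(d,\lambda)=\exp\big(C\sqrt{\lambda\log(d\lambda)}\big).$$

**Definition 1.** A *list* is a vector $u\in\mathbb Z_{\ge0}^n$. Its *length* is $\|u\|_1$ and its training objective is $f_u$.

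**Assumption 1.** Each $f_i:\Omega\to[0,\infty)$ is $G$-Lipschitz and $\mu$-strongly convex, with $\mu>0$.

Under Assumption 1, a nonempty list $u$ has a unique minimizer $w_u$. Adding constants to the losses does not change $w_u$, so one may always subtract from each loss its own minimum.

We need three standard tools. The first is the theorem of Kakutani (1941): a set-valued map from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. The other two are barycentric spanners (Awerbuch and Kleinberg, 2008) and an approximate form of dissociated sets (Tao and Vu, 2006).

**Lemma 1.** For any $a_1,\dots,a_n\in\mathbb R^{d+1}$, there is $E\subseteq[n]$ with $|E|\le d+1$ such that each $a_i$ is a linear combination of $(a_l)_{l\in E}$ with coefficients in $[-1,1]$.

**Lemma 2.** Let $y_1,\dots,y_n\in\mathbb R^d$ have norm at most $1$, and let $\nu\in(0,1]$. There is $B\subseteq[n]$ with $|B|\le4d\log(3d/\nu)$ such that each $y_j$ is within distance $\nu$ of a combination of $(y_i)_{i\in B}$ with coefficients in $\{-1,0,1\}$.

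All proofs are in the appendices.

## 3 A Simple Case: One Heavy Sample

A one-dimensional problem shows what kind of guarantee is possible. Let $1\le m<n$, $\Omega=[0,2]$ and $\eta=1/(4n)$. Writing $x_+=\max\{x,0\}$, define
$$f_1(w)=mw+n(w-1)_++\eta w^2,\qquad f_i(w)=(1-w)_++\eta(2-w)^2\quad(i\ge2).\tag{2}$$

**Theorem 1.** Problem (2) satisfies Assumption 1 with $G^2/(\mu F^*)\le8n^4$. Every nonempty list of length at most $m$ has
$$F(w_u)\ge\frac{n-1}{m+1}\,F^*.$$

The first sample cannot be discarded, and a short list has too few other samples to balance it. Hence we can hope for two things. One is a small excess loss in terms of the largest loss at $w^*$. The other is the ratio $n/m$ with no condition on that loss. Section 5 proves both.

## 4 Analysis of Selection Criteria

### 4.1 Self-Consistent Lists

**Definition 2.** A *criterion of size $s$* is any map $W$ from $\Omega$ to lists of length at most $s$. Given a function $g$ on $\Omega$, a list $u$ is *$\varepsilon$-self-consistent* if $g+f_u$ has an $\varepsilon$-minimizer $w$ with $W(w)\le u$.

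In words, after training on $u$, the criterion requests nothing new. The function $g$ holds whatever is always present, such as a regularizer or samples kept in advance. No continuity is required of $W$. It may select by loss, by gradient norm, or by the change of loss since a fixed checkpoint.

In the example of Zhao, Gao and Li (2019), $f_1(w)=1.5w$ and $f_2(w)=2-w$ on $[0,1]$, and $W$ requests the larger loss. Training on either sample makes $W$ request the other. Hence a self-consistent list may have to be longer than $s$. The next theorem bounds how much longer.

**Theorem 2.** Let $\Omega$ have diameter at most $1$, let $f_1,\dots,f_n$ be convex and $1$-Lipschitz, and let $g$ be convex and continuous. For every criterion of size $s\ge1$ and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-self-consistent list of length at most
$$s\cdot Q\big(d,\log(8ds/\varepsilon)\big).$$

The proof starts by taking a fractional fixed point and rounding a few coordinates, in the spirit of Starr (1969). Even after division by the length of the list, this leaves an error which is only polynomially small in that length.

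To do better, we keep in the list $t$ copies of a set $B$ obtained from Lemma 2. Any $t$ new samples can then be inserted with almost no change in the total gradient, by adding and removing copies from $B$. We take a second fractional fixed point using only such exchanges. It installs a smaller reserve, of $t'=t/\mathrm{poly}(d,\log(8ds/\varepsilon))$ copies, suited to the new model. It also divides the error by a factor proportional to $t'$.

After $K$ rounds, the reserve has shrunk exponentially in $K$, while the error has shrunk exponentially in $K^2$. The same accounting underlies the differencing method of Karmarkar and Karp (1982). The difficulty here is that the vectors to be balanced change whenever the model moves.

### 4.2 A Lower Bound

**Theorem 3.** Let $n,d\ge2$. There are $n$ convex $1$-Lipschitz functions on a ball of diameter $1$ in $\mathbb R^d$, a criterion of size $1$, and an $\varepsilon>0$ with
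$$\log(1/\varepsilon)\le C\Big(\log n+\frac{\log^2n}{\log d}\Big),$$
such that, for $g=0$, every $\varepsilon$-self-consistent list has length at least $n$.

In this construction, the digits of the trained model record a $d$-ary search for a sample that is missing from the list. The criterion reads the digits and requests that sample. Solving for $n$ shows that Theorem 2 with $s=1$ is optimal, up to the constant in the exponent, when $\varepsilon$ is small and $\log(1/\varepsilon)\le d\le1/\varepsilon$.

## 5 SCOSS

A random list underestimates $F(w)$ badly only when a few samples have very large loss at $w$. SCOSS, given in Algorithm 1, repairs this with a list that is self-consistent for the loss criterion.

> **Algorithm 1: Self-Consistent Sample Selection (SCOSS)**
>
> 1. Input: a set $T\subsetneq[n]$, integers $M,s\ge1$, and an accuracy $\varepsilon$.
> 2. Draw $M$ independent uniform indices from $[n]$ and delete those in $T$. Call the resulting list $a$.
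> 3. Let $g=f_T+f_a$. Let $W(w)$ consist of $s$ copies of a sample outside $T$ with the largest loss at $w$.
> 4. By Theorem 2, applied to the samples outside $T$, take an $\varepsilon$-self-consistent list $u^\circ$.
> 5. Output $u=\mathbf 1_T+a+u^\circ$.

Line 4 is an existence step. For suitable inputs, Line 2 has positive probability of leading to the lists in the next theorem.

**Theorem 4.** Suppose Assumption 1 holds, and let $\delta\in(0,1)$ and $\kappa\ge2$.

(a) Suppose $\sigma>0$, $f_i(w^*)\le\sigma$ for all $i$, and $G^2/(\mu\sigma)\le\kappa$. Then some nonempty list of length at most $\delta^{-2}Q(d,\log(8d\kappa/\delta))$ satisfies
$$F(w_u)\le F^*+\delta\sigma.$$

(b) Suppose $F^*>0$ and $G^2/(\mu F^*)\le\kappa$. For every integer $m$ with $\delta^{-3}Q(d,\log(8d\kappa/\delta))\le m\le n$, some nonempty list of length at most $m$ satisfies
$$F(w_u)\le(1+\delta)\frac nm\,F^*.$$

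Both statements concern the exact minimizer of the list, and neither needs smoothness. Since real weights remove $\kappa$ entirely, one might expect a polylogarithmic dependence to be enough. The next theorem rules this out.

**Theorem 5.** Let $n\ge2$, $d\ge3$ and $\Gamma\ge1$. There are a problem with $n$ samples in $\mathbb R^d$ satisfying Assumption 1 and a number $\sigma\ge\max_if_i(w^*)$ such that
$$\log\frac{G^2}{\mu\sigma}\le\log\frac{G^2}{\mu F^*}\le C\Big(\log(n\Gamma)+\frac{\log^2n}{\log d}\Big),$$
and every nonempty list of length less than $n$ has
$$F(w_u)\ge F^*+\Gamma\sigma\qquad\text{and}\qquad F(w_u)\ge2n\Gamma F^*.$$

Thus, at a quasi-polynomial condition number, it can be impossible to shorten the training list by even one entry. Taking $\Gamma=1$ and $n=\lfloor\exp(c\sqrt{\log\kappa\log d})\rfloor$, and comparing with Theorem 4(a), gives the following.

**Corollary 1.** Fix $\delta\in(0,1)$. Let $m^*(d,\kappa)$ be the least $m$ such that every problem in $\mathbb R^d$ satisfying the hypotheses of Theorem 4(a) has a nonempty list of length at most $m$ with excess loss at most $\delta\sigma$. For large $\kappa$ and $\log\kappa\le d\le\kappa$,
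$$m^*(d,\kappa)=\exp\Big(\Theta\big(\sqrt{\log\kappa\,\log d}\big)\Big).$$
For fixed $d\ge3$, $\log m^*(d,\kappa)$ is between $\Omega(\sqrt{\log\kappa})$ and $O(\sqrt{\log\kappa\,\log\log\kappa})$.

## 6 Conclusion

For convex Lipschitz losses, every selection criterion agrees with training on some short list. For strongly convex losses which are bounded at the optimum, this gives accurate unweighted lists of length sub-polynomial in the condition number, with a matching lower bound in the range of Corollary 1. Our upper bounds use repeated samples, while the lower bounds hold with or without repetition. We do not know whether repetition can be avoided, whether the lists can be found efficiently, or what the best dependence on $\delta$ is.

## Appendix A. Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Among the $a_i$, choose a basis of their span with the largest volume, and apply Cramer's rule. ∎

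**Proof of Lemma 2.** Take a maximal set $B$ whose $2^{|B|}$ subset sums are pairwise more than $\nu$ apart. Adding any $j\notin B$ creates two subset sums within distance $\nu$. Exactly one of them contains $y_j$, which gives the required combination. For $j\in B$ the claim is trivial.

Comparing volumes gives $2^{|B|}\le(1+2|B|/\nu)^d$. Let $x=|B|/d$, and assume $x\ge1$, since otherwise we are done. Then $x\log2-\log x\le\log(3d/\nu)$. As $\log x\le x/e$, we get $x\le4\log(3d/\nu)$. ∎

**Proof of Theorem 1.** We can take $G=2n$ and $\mu=1/(2n)$. We have $nF(w)\ge mw+(n-1)(1-w)_+\ge m$ and $nF(1)=m+1/4$. Hence $m\le nF^*\le m+1$, and $G^2/(\mu F^*)\le8n^4$.

If $u_1=0$, then $w_u=2$ and $nF(2)\ge n$. If $u_1\ge1$, the right derivative of $f_u$ at $0$ is at least $m-(m-1)(1+1/n)>0$. Then $w_u=0$ and $nF(0)\ge n-1$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Setup

Say that a list $p$ is *requested near* $x$ if $x$ lies in the closure of $W^{-1}(p)$. We make two reductions, which together only require replacing $\varepsilon$ by $\varepsilon/3$.

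First, it is enough to find $u$ and an $\varepsilon$-minimizer of $g+f_u$ near which some $p\le u$ is requested. By continuity, a nearby point of $W^{-1}(p)$ is then a $2\varepsilon$-minimizer.

Second, we may assume that each $f_i$ is continuously differentiable, convex and $1$-Lipschitz on $\mathbb R^d$. Indeed, extend it by $\inf_{y\in\Omega}\{f_i(y)+\|x-y\|\}$ and mollify. The uniform error can be made arbitrarily small, and our bound on the length does not depend on it.

Fix $\nu\in(0,1]$, to be chosen later, and set
$$h=\lceil4d\log(3d/\nu)\rceil,\qquad r=(d+1)(d+1+h+s),\qquad H=4(d+1)^2h.$$
Let $\ell_i^x$ be the tangent affine function of $f_i$ at $x$, and let $D_i^x=f_i-\ell_i^x$. Thus $D_i^x$ is convex and nonnegative, and vanishes at $x$.

Call $B$ a *basis at $x$* if $|B|\le h$ and each $\nabla f_j(x)$ is within $\nu$ of a $\{-1,0,1\}$-combination of $(\nabla f_i(x))_{i\in B}$. By Lemma 2, every point has a basis. For fixed $B$, the set of points at which it is a basis is closed.

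**Definition 3.** Let $t$ be a positive integer. A *$(t,\Lambda)$-state* is a triple $(w,u,B)$, with $u$ a list, such that:

- $B$ is a basis at $w$;
- $u\ge t\mathbf 1_B+p$ for some $p$ requested near $w$;
- $w$ is a $\Lambda$-minimizer of $\Phi=g+f_u-tD_B^w$.

The function $\Phi=g+f_{u-t\mathbf 1_B}+t\ell_B^w$ is convex. Also $\Phi\le g+f_u$, with equality at $w$, so $w$ is a $\Lambda$-minimizer of $g+f_u$. It therefore suffices to find a state with $\Lambda\le\varepsilon$ and a short list.

We will use the following optimality condition. If $\phi$ is convex on $\Omega$ and $\psi$ is convex and differentiable, then $w$ minimizes $\phi+\psi$ on $\Omega$ if and only if it minimizes $\phi+\langle\nabla\psi(w),\cdot\rangle$ on $\Omega$.

### B.2 A Fractional Fixed Point

**Lemma 3.** Let $(\Omega_\alpha)$ be a finite cover of $\Omega$ by closed sets. For each $\alpha$, let $\zeta_\alpha$ be a list of length at most $t/(d+1)$ with at most $r/(d+1)$ nonzero coordinates. Let $Z=\{z\ge0:\|z\|_1\le t\}$, and let $U:Z\to\mathbb R^n_{\ge0}$ be affine. Then there are an index $\alpha$, a point $w'\in\Omega_\alpha$ and a vector $z\in Z$ such that $w'$ minimizes $g+f_{U(z)}$ and
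$$\lfloor z\rfloor\ge\zeta_\alpha,\qquad\|z-\lfloor z\rfloor\|_1\le r.$$

**Proof.** On $\Omega\times Z$, consider the map
$$(x,z)\mapsto\arg\min_\Omega\,(g+f_{U(z)})\ \times\ \operatorname{conv}\{(d+1)\zeta_\alpha:x\in\Omega_\alpha\}.$$
Its values are nonempty and convex. Its graph is closed, because the objective is jointly continuous and the cover is finite and closed. Let $(w',z)$ be a fixed point given by Kakutani's theorem.

The map $z\mapsto\nabla f_{U(z)}(w')$ is affine with values in $\mathbb R^d$. By Carathéodory's theorem, we can replace $z$ by a convex combination of at most $d+1$ of the vectors $(d+1)\zeta_\alpha$ with $w'\in\Omega_\alpha$, without changing this gradient. Then $w'$ is still a minimizer, and $z$ has at most $r$ nonzero coordinates. One of the weights is at least $1/(d+1)$. For that index, $z\ge\zeta_\alpha$, and hence $\lfloor z\rfloor\ge\zeta_\alpha$. ∎

**Lemma 4.** For every integer $t\ge s$, there is a $(t,r)$-state whose list has length at most $Ht$.

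**Proof.** Index by pairs $\alpha=(B,p)$ with $|B|\le h$ and $\|p\|_1\le s$. Let $\Omega_\alpha$ be the set of points at which $B$ is a basis and near which $p$ is requested, and let $\zeta_\alpha=t\mathbf 1_B+p$. Apply Lemma 3 with budget $Ht$ and $U(z)=z$. It gives $(B,p)$, $w$ and $z$. Put $u=\lfloor z\rfloor$.

We have $\Phi\ge g+\ell_u^w$, with equality at $w$. The point $w$ minimizes $g+\ell_z^w$, and $\ell^w_{z-u}$ varies by at most $r$ on $\Omega$. Hence $w$ is an $r$-minimizer of $\Phi$. ∎

### B.3 One Round of Refinement

**Lemma 5.** Let $(w,u,B)$ be a $(t,\Lambda)$-state, and let $t'$ be an integer with $4r\le t'\le t/H$. Then there is a $(t',\Lambda')$-state $(w',u',B')$ with
$$\Lambda'=\frac{3r}{t'}\Lambda+3t\nu,\qquad\|u'\|_1\le\|u\|_1+2ht.$$

**Proof.** Write $D_i=D_i^w$, $\omega=t\nu$ and $N=2ht'$. Let $\Phi$ be the function in Definition 3 for the given state.

*Step 1: exchanges.* For each $j$, choose $c_j\in\{-1,0,1\}^n$, supported on $B$, with $\|\nabla f_j(w)-\nabla f_{c_j}(w)\|\le\nu$. For $z\ge0$ with $\|z\|_1\le t$, define
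$$v(z)=z+t\mathbf 1_B-\sum_jz_jc_j,\qquad U(z)=u-t\mathbf 1_B+v(z).$$
Then $U(z)\ge v(z)\ge z\ge0$, and
$$g+f_{U(z)}=\Phi+D_{v(z)}+\xi_z,\qquad\text{where }\ \xi_z=\sum_jz_j(\ell_j^w-\ell^w_{c_j}).\tag{3}$$
The function $\xi_z$ is affine and varies by at most $\omega$ on $\Omega$.

*Step 2: the new state.* Let $a_i^x=\ell_i^x-\ell_i^w$, which is the tangent of $D_i$ at $x$. As a vector in $\mathbb R^{d+1}$, it is continuous in $x$. Index by triples $\alpha=(E,B',p)$ with $|E|\le d+1$, $|B'|\le h$ and $\|p\|_1\le s$. Let $\Omega_\alpha$ be the set of $x$ such that:

- each $a_i^x$ is a combination of $(a_l^x)_{l\in E}$ with coefficients in $[-1,1]$;
- $B'$ is a basis at $x$;
- $p$ is requested near $x$.

These sets are closed, since the coefficients range over a compact set. They cover $\Omega$ by Lemmas 1 and 2. Put
$$\zeta_\alpha=N\mathbf 1_E+t'\mathbf 1_{B'}+p.$$
This list has at most $r/(d+1)$ nonzero coordinates, and its length is at most $4(d+1)ht'\le t/(d+1)$.

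Lemma 3 gives a triple $\alpha=(E,B',p)$, a point $w'$ and a vector $z$. Set
$$z'=\lfloor z\rfloor,\qquad u'=U(z'),\qquad v=v(z),\qquad v'=v(z'),\qquad a_i=a_i^{w'}.$$
Then $u'$ is a list of length at most $\|u\|_1+(h+1)t$. Moreover,
$$u'\ge v'\ge\zeta_\alpha,\qquad v\ge\zeta_\alpha,\qquad\|v-v'\|_1\le2rh.\tag{4}$$
It remains to show that $w'$ is a $\Lambda'$-minimizer of $\Phi'=g+f_{u'}-t'D^{w'}_{B'}$. Put $y=v'-t'\mathbf 1_{B'}$, so that $y\ge N\mathbf 1_E$. Since $D_i^{w'}=D_i-a_i$, equation (3) gives
$$\Phi'=\Psi+\xi_{z'},\qquad\text{where }\ \Psi=\Phi+D_y+t'a_{B'}.\tag{5}$$

*Step 3: two inequalities.* Let $V=\Phi(w')+D_v(w')$. The point $w'$ minimizes (3), so the optimality condition gives
$$\Phi(x)+a_v(x)\ge V-\omega\qquad(x\in\Omega).\tag{6}$$
Comparing the values of (3) at $w'$ and at $w$ gives $V\le\Phi(w)+\omega$. Since $w$ is a $\Lambda$-minimizer of $\Phi$,
$$\Phi(x)\ge V-\omega-\Lambda\qquad(x\in\Omega).\tag{7}$$

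*Step 4: the value at $w'$.* Taking $x=w'$ in (7) gives $D_v(w')\le\Lambda+\omega$. By the choice of $E$, and since $v\ge N\mathbf 1_E$, every $i$ satisfies
$$0\le D_i(w')=a_i(w')\le D_E(w')\le\frac{\Lambda+\omega}N.$$
Together with (4), this yields
$$\Psi(w')=\Phi(w')+D_{v'}(w')\le V+\frac r{t'}(\Lambda+\omega).\tag{8}$$

*Step 5: the value elsewhere.* Let $\eta=2r/t'\le1/2$ and $\rho=(1-\eta)(v-v')-\eta t'\mathbf 1_{B'}$. Then
$$(1-\eta)v=(1-\eta)y+\rho+t'\mathbf 1_{B'},\qquad\|\rho\|_1\le4rh=\eta N.$$
By the choice of $E$, we have $a_\rho=a_\gamma$ for some $\gamma$ supported on $E$ with $|\gamma_l|\le\eta N\le\eta y_l$ for $l\in E$. Hence $\bar y=(1-\eta)y+\gamma$ satisfies $0\le\bar y\le y$. As $D_i\ge0$ and $D_i\ge a_i$,
$$D_y+t'a_{B'}\ge a_{\bar y}+t'a_{B'}=(1-\eta)a_v.$$
By (6) and (7), it follows that everywhere on $\Omega$
$$\Psi\ge(1-\eta)(\Phi+a_v)+\eta\Phi\ge V-\omega-\frac{2r}{t'}\Lambda.\tag{9}$$
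Combining (5), (8) and (9) gives $\Phi'(w')-\min_\Omega\Phi'\le3r\Lambda/t'+3\omega$. ∎

### B.4 Iteration

Let
$$K=1+\Big\lceil\sqrt{2\log(2r/\varepsilon)/\log H}\Big\rceil,\qquad t_k=6rH^{K-k}\quad(0\le k\le K).$$
Start from the $(t_0,r)$-state of Lemma 4 and apply Lemma 5 $K$ times. We obtain $(t_k,\Lambda_k)$-states with
$$\Lambda_k\le\tfrac12H^{-(K-k)}\Lambda_{k-1}+3t_0\nu.$$
Therefore
$$\Lambda_K\le rH^{-K(K-1)/2}+6t_0\nu\le\varepsilon/2+6t_0\nu.$$
The final list has length at most $Ht_0+4ht_0\le2Ht_0$.

It remains to choose $\nu$. Let $\lambda=\log(8ds/\varepsilon)\ge2$ and $\nu=e^{-A\lambda}$, with $A\ge1$. Then $h\le9Ad\lambda$, so $\log H=O(\log(Ad\lambda))$. Also $r\le sH$, so $\log(2r/\varepsilon)\le\lambda+\log H$. Hence
$$\log(t_0/s)\le\log6+3\log H+\sqrt{2(\lambda+\log H)\log H}.\tag{10}$$
In particular, $\log(12t_0/\varepsilon)=O(\lambda+\log A)$, with an implied constant independent of $A$. For a large absolute constant $A$, this is at most $A\lambda$. Then $6t_0\nu\le\varepsilon/2$, so $\Lambda_K\le\varepsilon$.

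With this $A$, we have $\log H=O(\log(d\lambda))=O(\lambda)$. By (10), the length $2Ht_0$ is at most $s\,Q(d,\lambda)$. ∎

## Appendix C. Proof of Theorem 4

For $x,y\in\Omega$, Assumption 1 gives
$$\tfrac\mu4\|x-y\|^2\le f_i(x)+f_i(y)-2f_i\big(\tfrac{x+y}2\big)\le G\|x-y\|.$$
So $\Omega$ has diameter at most $4G/\mu$. Divide the variable by $4G/\mu$ and the losses by $4G^2/\mu$. Now $\Omega$ has diameter at most $1$, and the losses are $1$-Lipschitz and $4$-strongly convex. In these units, $\sigma\ge1/(4\kappa)$ in part (a) and $F^*\ge1/(4\kappa)$ in part (b).

For $T\subsetneq[n]$, write $F^\circ=\frac1n\sum_{i\notin T}f_i$ and $\tau=\max_{i\notin T}f_i$.

**Lemma 6.** Let $\delta,\beta\in(0,1/2]$. There is a positive integer $q\le\delta^{-1}Q(d,\log(8d/(\delta\beta)))$ with the following property. Let $T\subsetneq[n]$, and let $M\ge q$ be an integer, with $M\le n$ if $T\ne\emptyset$. Then some nonempty list $u$ of length at most $|T|+M+q$ satisfies
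$$(1-\delta)F(w_u)\le\frac{f_T(w^*)+q\,\tau(w^*)}M+(1+\delta)F^\circ(w^*)+5\beta.\tag{11}$$

**Proof.** Run Algorithm 1 with $s=\lceil\delta^{-1}d\log(6/(\delta\beta))\rceil$ and $\varepsilon=\beta^2$. Let $q\ge s$ be the length bound of Theorem 2, rounded up. It has the stated size.

Fix $x$ with $\tau(x)>0$. Then $f_a(x)$ is a sum of $M$ independent copies of a variable $X\in[0,\tau(x)]$ with mean $F^\circ(x)$. For $\theta=2\delta/\tau(x)$,
$$\mathbb Ee^{-\theta X}\le1-\theta\,\mathbb EX+\tfrac12\theta^2\tau(x)\,\mathbb EX\le e^{-\theta(1-\delta)\mathbb EX}.$$
Hence the inequality
$$f_a(x)+s\tau(x)\ge(1-\delta)MF^\circ(x)$$
fails with probability at most $e^{-2\delta s}$. It holds trivially if $\tau(x)=0$.

Take a $\beta$-net of $\Omega$ with at most $(3/\beta)^d$ points. The inequality holds on the whole net except with probability less than $\delta/2$. By Markov's inequality, $f_a(w^*)\le(1+\delta)MF^\circ(w^*)$ with probability at least $\delta/(1+\delta)>\delta/2$. Fix a list $a$ for which both events occur. By the Lipschitz property and $s\le M$,
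$$f_a(x)+s\tau(x)\ge(1-\delta)MF^\circ(x)-3M\beta\qquad(x\in\Omega).$$

Let $u$ be the output, and let $w$ be a $\beta^2$-minimizer of $f_u$ with $W(w)\le u^\circ$. The losses are nonnegative and $f_T\ge(M/n)f_T$, so
$$f_u(w)\ge f_T(w)+f_a(w)+s\tau(w)\ge(1-\delta)MF(w)-3M\beta.$$
On the other hand,
$$f_u(w)\le f_u(w^*)+\beta^2\le f_T(w^*)+(1+\delta)MF^\circ(w^*)+q\,\tau(w^*)+\beta^2.$$
Finally, strong convexity gives $\|w-w_u\|\le\beta$, and so $F(w_u)\le F(w)+\beta$. These three estimates imply (11). ∎

In both parts we take $\delta\le1/8$ and $\beta=\delta/(4\kappa)$. Dividing $\delta$ by $22$ at the end gives the theorem.

**Part (a).** Take $T=\emptyset$ and $M=\lceil q/\delta\rceil$. We have $\beta\le\delta\sigma$, $\tau(w^*)\le\sigma$ and $F^*\le\sigma$. So (11) gives $(1-\delta)(F(w_u)-F^*)\le8\delta\sigma$. The excess loss is at most $16\delta\sigma$, and the length is at most $3q/\delta$.

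**Part (b).** By the hypothesis on $m$, we may assume $q\le\delta^2m$. Let $T$ consist of the $\lceil\delta m\rceil$ samples with the largest losses at $w^*$, and let $M=m-|T|-q$. Then $q\le(1-3\delta)m\le M\le n$.

We have $\tau(w^*)\le nF^*/|T|$, so $q\,\tau(w^*)\le\delta nF^*$. Also $\beta\le\delta F^*$ and $f_T(w^*)+nF^\circ(w^*)=nF^*$. Hence the right side of (11) is at most $(1+7\delta)(n/M)F^*$, and
$$F(w_u)\le\frac{1+7\delta}{(1-\delta)(1-3\delta)}\cdot\frac nmF^*\le(1+22\delta)\frac nmF^*.\qquad∎$$

## Appendix D. Proofs of Theorems 3 and 5

### D.1 A Model That Searches for a Missing Sample

Let $b\ge2$ be an integer, and set
$$K=\lceil\log_bn\rceil,\qquad\theta=\frac1{200n^4},\qquad\Delta=\frac{\theta^K}{2n^2}.$$
Then $\log(1/\Delta)=O(\log n+\log^2n/\log b)$.

Fix a tree of depth $K$ with root $[n]$, in which each internal node $V$ is partitioned into $b$ ordered children of size at most $\lceil|V|/b\rceil$. Some children may be empty. The nonempty leaves are singletons.

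Let $u$ be a list with $1\le\|u\|_1<n$. Starting from $V_0=[n]$, define for $k=1,\dots,K$:

- $e_k(i)\in\mathbb R^b$ is the standard basis vector of the child of $V_{k-1}$ containing $i$, and is $0$ if $i\notin V_{k-1}$;
- $p_k=\sum_iu_ie_k(i)/\|u\|_1$;
- $V_k$ is the first nonempty child $V$ of $V_{k-1}$ which minimizes $\sum_{i\in V}u_i/|V|$.

The node $V_k$ is determined by $p_1,\dots,p_k$. Hence $e_k$ is determined by $p_1,\dots,p_{k-1}$. The average of $u_i$ over $V_k$ starts below $1$ and never increases. So $V_K=\{j\}$ with $u_j=0$.

Define the *code* of $u$ as $y=\sum_{k=1}^K\theta^kp_k$, and write $y_{<k}=\sum_{l<k}\theta^lp_l$. Note that $\|y\|\le2\theta$. The coordinates of $p_k$ are fractions with denominators below $n$. So if the sequences of two lists first differ at level $k$, their codes satisfy
$$\|y-y'\|\ge\theta^k/n^2-4\theta^{k+1}\ge\theta^k/(2n^2)\ge\Delta.\tag{12}$$
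Thus a code determines its sequence. We may therefore write $e_k(i,y)$, and $j(y)$ for the missing sample. Let $Y$ be the finite set of all codes.

For $x\in\mathbb R^b$, define
$$\psi_{i,y}(x)=\sum_{k=1}^K\theta^k\langle e_k(i,y),\,x-y_{<k}\rangle,\qquad P_{i,y}(x)=\tfrac12\|x\|^2-\tfrac14\|x-y\|^2-\psi_{i,y}(x),$$
and let $f_i=\max_{y\in Y}P_{i,y}$. On the unit ball, each $f_i$ is $\frac12$-strongly convex and $1$-Lipschitz, and $|f_i|\le\frac12$.

**Lemma 7.** If $1\le\|u\|_1<n$, then the minimizer of $f_u$ is the code of $u$.

**Proof.** We first show that $f_i(y')=P_{i,y'}(y')$ for every $y'\in Y$. Let $y\ne y'$ be a code whose sequence first differs from that of $y'$ at level $k$. The first $k$ terms of $\psi_{i,y}$ and $\psi_{i,y'}$ coincide. For $l>k$, we have $\|y'-y'_{<l}\|\le2\theta^k$ and $\|y'-y_{<l}\|\le4\theta^k$. Hence
$$|\psi_{i,y}(y')-\psi_{i,y'}(y')|\le12\theta^{2k+1}.$$
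By (12),
$$P_{i,y'}(y')-P_{i,y}(y')\ge\frac{\theta^{2k}}{16n^4}-12\theta^{2k+1}\ge0.$$

Now let $y$ be the code of $u$. We have shown that $f_u\ge\sum_iu_iP_{i,y}$, with equality at $y$. The right side is convex, and its gradient at $y$ is
$$\sum_iu_i\Big(y-\sum_k\theta^ke_k(i,y)\Big)=\|u\|_1\Big(y-\sum_k\theta^kp_k\Big)=0.\qquad∎$$

### D.2 Proof of Theorem 3

Take $b=d$, restrict the $f_i$ to the ball of radius $1/2$ about the origin, and let $\varepsilon=\Delta^2/32$. Let $W(x)$ request the sample $j(y)$, where $y$ is a code nearest to $x$.

The empty list is not self-consistent. Let $1\le\|u\|_1<n$, and let $y$ be the code of $u$. By Lemma 7 and strong convexity, any $\varepsilon$-minimizer $w$ of $f_u$ has $\|w-y\|^2\le4\varepsilon<\Delta^2/4$. By (12), $W(w)$ requests $j(y)$, which is missing from $u$. ∎

### D.3 Proof of Theorem 5

Take $b=d-1$ and $\Omega=\{(x,z)\in\mathbb R^b\times\mathbb R:\|x\|^2\le z\le1\}$. Lift each code to $\hat y=(y,\|y\|^2)$, and define the affine function
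$$A_y(x,z)=\Delta^2-z+2\langle x,y\rangle-\|y\|^2.$$
We have $A_y(\hat y')=\Delta^2-\|y-y'\|^2$. This equals $\Delta^2$ if $y'=y$, and is at most $0$ for every other code. Also $A_y(0,1)<0$.

Let $\varphi(z)=(z+z^2)/64$ and $R=4n^2\Gamma/\Delta^2$. The losses are
$$\hat f_i(x,z)=1+f_i(x)+\varphi(z)-\varphi(\|x\|^2)+R\max\big(\{0\}\cup\{A_y(x,z):j(y)=i\}\big),$$
and $F$ is their average.

The Hessian of $\varphi(\|x\|^2)$ has norm at most $14/64$ on the unit ball, and $\varphi''=1/32$. Hence Assumption 1 holds with $\mu=1/32$ and $G=4R$. We have $\hat f_i\ge1/2$ on $\Omega$ and $\hat f_i(0,1)\le2$. So $1/2\le F^*\le2$, and $\sigma=2n$ bounds every loss at $w^*$. Moreover,
$$\frac{G^2}{\mu\sigma}\le\frac{G^2}{\mu F^*}\le1024R^2,$$
which gives the stated bound on the condition number.

Let $1\le\|u\|_1<n$, and let $y$ be the code of $u$. On $\Omega$ we have $\hat f_i(x,z)\ge1+f_i(x)$. Equality holds at $\hat y$ for every $i\ne j(y)$, and hence for every sample in the list. By Lemma 7, $w_u=\hat y$. But the missing sample has loss at least $R\Delta^2$ at this point. Therefore
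$$F(w_u)\ge R\Delta^2/n=4n\Gamma,$$
which is at least $F^*+\Gamma\sigma$ and at least $2n\Gamma F^*$. ∎
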